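\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\exm}[1]{\exists^{\equiv #1}}
\newcommand{\zF}{\mathbb F}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\title{A Short Proof of the Bulatov--Kazeminia Theorems on Modular Counting over 3-Element and Conservative Domains}
\author{Claude}
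\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a relational structure $\cH$ and a prime $p$, the problem $\#_p\CSP(\cH)$ asks for the number of solutions, modulo $p$, of a system of constraints over $\cH$. Bulatov and Kazeminia studied it for $p$-conservative structures and for 3-element structures with constants. They showed that it is hard if the modularly definable relations have no Mal'tsev polymorphism, and easy if they have one and $p=2$. The exceptions are 3-element structures with an automorphic polynomial, which reduce to smaller structures. Their proof uses M\"obius inversion, the modular dichotomy for graphs, and a computer-assisted case analysis.

We give a short elementary proof of both theorems. It relies only on the hardness of counting weighted bipartite independent sets and on the decision algorithm for Mal'tsev constraints. One case of the 3-element theorem requires a corrected choice of the smaller structure, which we supply. The hardness proof also applies to all structures with constants whose domains have at most $p$ elements.
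\end{abstract}

\section{Introduction}

\subparagraph*{The Constraint Satisfaction Problem.}
An instance of the Constraint Satisfaction Problem $\CSP(\cH)$ is a list of constraints, each of which applies a relation of a fixed finite structure $\cH$ to some variables. The decision problem asks whether all the constraints can be satisfied, and the counting problem asks in how many ways. Exact counting is hard unless $\cH$ has a Mal'tsev polymorphism \cite{BD07}, and this fact was the first step towards its complete classification \cite{Bulatov13,DR13}.

\subparagraph*{Modular counting.}
In $\#_p\CSP(\cH)$ only the residue of the number of solutions modulo a prime $p$ is required. The problem lies in the class $\#_pP$ of $\#P$-functions taken modulo $p$. Solutions can now cancel, so existential quantifiers no longer give reductions. They are replaced by the quantifier $\exm p$, read as `the number of witnesses is not divisible by $p$'. We write $\ang\cH_p$ for the set of relations defined from $\cH$ by conjunction, equality and $\exm p$. Its unary members are the \emph{$p$-subalgebras} of $\cH$, and $\cH$ is \emph{$p$-conservative} if every subset of every domain is a $p$-subalgebra.

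Throughout the paper \emph{every structure contains all the constant relations} $\{a\}$. This is the standing assumption of \cite[Section~2.3]{BK26}. For $p$-conservative structures it is no restriction, since the constants are definable.

\subparagraph*{Existing results.}
Faben \cite{Faben08} classified the 2-element structures. Faben and Jerrum \cite{FJ15} began the study of graphs, and Bulatov and Kazeminia \cite{BK22} completed it. For general structures, Kazeminia and Bulatov \cite{KB25} introduced $\ang\cH_p$ and gave an algorithm for $p=2$ when $\ang\cH_2$ has a Mal'tsev polymorphism.

Our subject is the two main theorems of \cite{BK26}. Their proof removes the variables of the ternary indicator problem one by one, using M\"obius inversion and automorphisms of $\cH^3$. In the 3-element case it also needs six tables of terms found by computer, an auxiliary CSP over symmetric groups, and the dichotomy of \cite{BK22}. We know of no other proof.

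\subparagraph*{Our contribution.}
We prove both theorems without these tools. The first one allows multi-sorted structures.

\begin{theorem}[{\cite[Theorem~1.2]{BK26}}]\label{the:conservative}
Let $p$ be a prime and $\cH$ a $p$-conservative structure. If $\ang\cH_p$ has no Mal'tsev polymorphism, then $\#_p\CSP(\cH)$ is $\#_pP$-complete. If it has one and $p=2$, then the problem is solvable in polynomial time.
\end{theorem}

Now let $\cH$ have a single domain $H$ with three elements. A \emph{$p$-automorphic polynomial} is a binary polymorphism $f$ such that every map $f(a,\cdot)$ is a permutation of order $1$ or $p$, and order $p$ occurs. Fix an element $a$ for which it occurs. The constants force $f(a,a)=a$. Hence $p=2$, and $f(a,\cdot)$ exchanges the two elements of $H-\{a\}$.

Let $\cH^{[a]}$ be the two-sorted structure with domains $\{a\}$ and $H-\{a\}$ whose relations are all the sets $R\cap(D_1\times\dots\times D_r)$, where $R$ is a relation of $\cH$ and each $D_i$ is one of the two domains. Put
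\[
\cH^f=\begin{cases}
\cH^{[a]} & \text{if $H-\{a\}$ is a 2-subalgebra of $\cH$,}\\
\text{the substructure induced by $\{a\}$} & \text{otherwise.}
\end{cases}
\]

\begin{theorem}[{\cite[Theorem~1.3]{BK26}}, with $\cH^f$ as above]\label{the:three}
Let $p$ be a prime and $\cH$ a 3-element structure with constants.
\begin{enumerate}
\item[(1)] Suppose $\cH$ has a $p$-automorphic polynomial $f$. Then $\#_p\CSP(\cH)$ is solvable in polynomial time if $\ang{\cH^f}_p$ has a Mal'tsev polymorphism, and is $\#_pP$-complete otherwise.
\item[(2)] Suppose $\cH$ has no $p$-automorphic polynomial. If $\ang\cH_p$ has no Mal'tsev polymorphism, then $\#_p\CSP(\cH)$ is $\#_pP$-complete. If it has one and $p=2$, then the problem is solvable in polynomial time.
\end{enumerate}
\end{theorem}

The second line in the definition of $\cH^f$ is a correction. The reduction in \cite{BK26} always produces instances over $\cH^{[a]}$, but the converse reduction \cite[Corollary~3.3]{BK26} assumes that $H-\{a\}$ is a 2-subalgebra. Without this assumption the hardness claim for $\cH^{[a]}$ is false unless $\oplus P=P$; see Example~\ref{exa:affine}. Nothing is lost by the correction, because we show that the problem is easy whenever the assumption fails. Like \cite{BK26}, we leave open the case in which $p$ is odd and $\ang\cH_p$ has a Mal'tsev polymorphism.

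The proof has two main ideas. First, the fibres of a rectangular relation are equal or disjoint. If some $p$-subalgebra meets each of them in a nonzero number of points modulo $p$, then $\exm p$ can simulate $\exists$. This gives all the hardness results at once. It also gives hardness in the absence of a Mal'tsev polymorphism whenever the domains have at most $p$ elements (Corollary~\ref{cor:large}).

Second, on three elements such a subalgebra can be missing only when $p=2$ and $\cH$ has at most one 2-element 2-subalgebra. In that case we test one explicit operation, and a minimal counterexample argument over $\zF_2$ replaces the computer search. We also include short proofs of the algorithms, so no result of \cite{BK22,BK26,KB25} is assumed.

\section{Preliminaries}

\subsection{Relational Structures and Modular Counting}

A structure $\cH$ has finitely many disjoint finite domains and finitely many relations. Each coordinate of a relation, and each variable of an instance or a formula, ranges over one specified domain. We identify a relation with its 0-1 predicate. A \emph{fibre} of $R$ is a set $R(\ba,\cdot)=\{c\mid(\ba,c)\in R\}$, where the free coordinate may be any coordinate of $R$. Reductions are polynomial time Turing reductions.

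Our only source of hardness is the following theorem. The case $\lambda=\mu=1$, which suffices for Theorem~\ref{the:conservative}, is due to Faben \cite{Faben08}.

\begin{theorem}[{G\"obel, Lagodzinski, Seidel \cite[Theorem~1.5]{GLS18}}]\label{the:bis}
Let $p$ be a prime and $\lambda,\mu\in\zF_p-\{0\}$. It is $\#_pP$-complete to compute, for a bipartite graph with given sides $U,V$, the sum $\sum_S\lambda^{|S\cap U|}\mu^{|S\cap V|}\in\zF_p$ over its independent sets~$S$.
\end{theorem}

\subsection{Expansions of Relational Structures}

Formally, $\ang\cH_p$ consists of the relations $R(\bx)=\exm p\by\,\Phi(\bx,\by)$, where $\Phi$ is a conjunction of relations of $\cH$ and equalities. Here $\ba\in R$ means that the number of tuples $\bb$ satisfying $\Phi(\ba,\bb)$ is not divisible by $p$.

\begin{lemma}[see \cite{BK22,KB25}]\label{lem:closure}
The set $\ang\cH_p$ is closed under conjunction, identification of variables, $\exm p$, and substitution of constants. In particular, fibres of its members are $p$-subalgebras. If $\cH'$ expands $\cH$ by finitely many members of $\ang\cH_p$, then $\#_p\CSP(\cH')$ reduces to $\#_p\CSP(\cH)$.
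\end{lemma}

\begin{proof}
Let $R=\exm p\by\,\Phi$. Take the conjunction of $p-1$ copies of $\Phi$ with disjoint sets of quantified variables. By Fermat's little theorem its number of witnesses is congruent to $1$ on $R$ and to $0$ elsewhere. So it can replace $R$ in any formula or instance without changing any count modulo $p$. Equalities in an instance are removed by merging variables. A constant $a$ is substituted for $x$ by adding the constraint $x\in\{a\}$ and quantifying $x$.
\end{proof}

We use these closure properties without further mention.

\subsection{Polymorphisms and Rectangularity}

A \emph{polymorphism} of a set of relations is an operation, given on each domain, that preserves every relation when applied coordinatewise. It then preserves conjunctions and projections of these relations as well. A ternary operation $m$ is \emph{Mal'tsev} if $m(x,y,y)=m(y,y,x)=x$.

A relation $R$ is \emph{rectangular} if, for every division of its coordinates into two nonempty parts,
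\[
(\ba,\bc),(\bb,\bc),(\bb,\bd)\in R\quad\Longrightarrow\quad(\ba,\bd)\in R.
\]
The condition is symmetric in the two parts. It implies that two fibres of $R$ in the same coordinate are equal or disjoint. Every relation with a Mal'tsev polymorphism is rectangular.

\begin{theorem}[Bulatov, Dalmau \cite{BD06}]\label{the:decision}
If a finite structure $\cH$ has a Mal'tsev polymorphism, then the decision problem $\CSP(\cH)$ is solvable in polynomial time.
\end{theorem}

The multi-sorted case follows from the single-sorted one. Work on the union of the domains, and on triples of mixed sorts let $m(x,y,z)$ be $z$ if $x=y$ and $x$ otherwise.

\section{Automorphic Polynomials}\label{sec:automorphic}

In this section $p=2$, $H=\{0,1,2\}$ and $B=\{0,1\}$.

\begin{lemma}\label{lem:subalgebras}
If $\cH$ has a 2-automorphic polynomial $f$ such that $f(2,\cdot)$ exchanges $0$ and $1$, then neither $\{0,2\}$ nor $\{1,2\}$ is a 2-subalgebra.
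\end{lemma}

\begin{proof}
Suppose $D(x)=\exm2\by\,\Phi(x,\by)$ contains $2$. Then $\Phi$ has a solution $\bt$ with $x=2$. The map $f(\bt,\cdot)$ permutes the solutions of $\Phi$ and exchanges those with $x=0$ and those with $x=1$. Hence $0\in D$ if and only if $1\in D$.
\end{proof}

We will need to construct only one 2-automorphic polynomial, the same one that the tables of \cite{BK26} produce:
\[
g(2,0)=1,\qquad g(2,1)=0,\qquad g(x,y)=y\ \text{ otherwise.}
\]
For a set $I$ of coordinates, the \emph{flip} $\sigma_I$ exchanges $0$ and $1$ in every coordinate from $I$. For a tuple $\bt$ let $I(\bt)=\{i\mid\bt[i]=2\}$. Then $g(\bt,\cdot)=\sigma_{I(\bt)}$. Thus $g$ preserves $R$ exactly when $R$ is invariant under $\sigma_{I(\bt)}$ for all $\bt\in R$.

The next reduction follows the idea of consistent permutations from \cite{BK26}. For $g$ it comes down to one system of linear equations.

\begin{proposition}\label{pro:reduction}
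If $g$ is a polymorphism of $\cH$, then $\#_2\CSP(\cH)$ reduces to $\#_2\CSP(\cH^{[2]})$.
\end{proposition}

\begin{proof}
Take an instance with variable set $V$. Let $L$ consist of the sets $I\subseteq V$ such that, for every constraint, flipping the positions occupied by variables from $I$ preserves the constraint relation. The flips that preserve an $r$-ary relation form a subspace of $\zF_2^r$. So $L$ is a subspace of $\zF_2^V$ given by explicit linear equations, and Gaussian elimination finds $W=\bigcup_{I\in L}I$.

The 2-group $L$ acts on the solutions by flips. Hence the number of solutions has the same parity as the number of fixed solutions, which are those equal to $2$ on $W$. Since $g$ is a polymorphism, every solution $\bt$ has $I(\bt)\in L$, and therefore takes values in $B$ outside $W$. So the fixed solutions are exactly the solutions of the instance over $\cH^{[2]}$ in which the variables of $W$ have domain $\{2\}$ and the others have domain $B$.
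\end{proof}

\begin{example}\label{exa:affine}
Let $\cH$ consist of the constants and the relation $x+y+z\equiv1\pmod3$. Solutions can be counted exactly by Gaussian elimination. The operation $f(x,y)=-x-y\bmod 3$ is a 2-automorphic polynomial, and $f(2,\cdot)$ exchanges $0$ and $1$. However, $\cH^{[2]}$ contains the relation $\{100,010,001\}$. Applying $\exm2$ to one coordinate gives $\{10,01,00\}$, which is not rectangular. So $\ang{\cH^{[2]}}_2$ has no Mal'tsev polymorphism, although $\#_2\CSP(\cH)$ is easy. The equation is invariant under adding $1$ to every variable, so the same holds for $\cH^{[0]}$ and $\cH^{[1]}$.
\end{example}

\section{Tools for Reduction}

\subsection{Transversals}

A \emph{$p$-transversal} of subsets $B_1,\dots,B_k$ of a domain is a $p$-subalgebra $D$ such that no $|D\cap B_i|$ is divisible by $p$. We say that $\cH$ \emph{has $p$-transversals} if every family of pairwise disjoint nonempty subsets of a domain has one.

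\begin{lemma}\label{lem:transversals}
The structure $\cH$ has $p$-transversals in each of the following cases:
\begin{enumerate}
\item[(1)] $\cH$ is $p$-conservative;
\item[(2)] every domain of $\cH$ has at most $p$ elements;
\item[(3)] $\cH$ is a 3-element structure with at least two 2-element $p$-subalgebras.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), pick one element from each $B_i$. In the other cases, a singleton works when $k=1$, and the whole domain works when all $|B_i|<p$. This leaves only case (3) with $H$ divided into a pair $B_1$ and a singleton $B_2$. Then any 2-element $p$-subalgebra other than $B_1$ meets each part in one element.
\end{proof}

\subsection{A Binary Obstruction}

A \emph{chipped rectangle} is a binary relation of the form
\[
(A\times A')-(Z\times Z'),\qquad \emptyset\ne Z\subsetneq A,\quad\emptyset\ne Z'\subsetneq A'.
\]
Its nonempty fibres are $A$, $A'$, $A-Z$ and $A'-Z'$.

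For sets of relations closed under ordinary projection, the next proposition is known. The passage to binary relations is the local-to-global principle of Freese and Valeriote \cite{FV09}, and the obstruction is the binary case of the chipped cubes in \cite{KZ}. Step~2 below ends with the classical indicator argument, see \cite{HM73,JCG99}. What we add is that transversals let these arguments run with modular quantifiers.

\begin{proposition}\label{pro:obstruction}
Suppose that every family of pairwise disjoint nonempty $p$-subalgebras of a domain of $\cH$ has a $p$-transversal. Then $\ang\cH_p$ has a Mal'tsev polymorphism or contains a chipped rectangle.
\end{proposition}

\begin{proof}
Write $\Gamma=\ang\cH_p$.

\smallskip
\textsc{Step 1.} \emph{If all binary relations in $\Gamma$ are rectangular, then all relations in $\Gamma$ are.}

Let $R\in\Gamma$ be non-rectangular of least arity, and suppose this arity is at least 3. One part of the offending division has at least two coordinates. So we can write $R=R(\bx;\by,z)$ with $\bx,\by$ nonempty and
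\[
(\ba;\bc,u),\ (\bb;\bc,u),\ (\bb;\bd,v)\in R,\qquad(\ba;\bd,v)\notin R.
\]
By minimality, substituting $\bc$ or $\bd$ for $\by$ gives a rectangular relation. Hence $R(\ba;\bc,\cdot)$ equals $C=R(\bb;\bc,\cdot)$, and $R(\ba;\bd,\cdot)$ is disjoint from $E=R(\bb;\bd,\cdot)$. The sets $C,E$ have a $p$-transversal $D$: take a singleton if they intersect, and use the hypothesis otherwise. Put
\[
Q(\bx;\by)=\exm pz\ \bigl(R(\bx;\by,z)\wedge R(\bb;\by,z)\wedge D(z)\bigr).
\]
The tuples $(\ba;\bc)$, $(\bb;\bc)$, $(\bb;\bd)$, $(\ba;\bd)$ have $|D\cap C|$, $|D\cap C|$, $|D\cap E|$ and $0$ witnesses, respectively. So $Q\in\Gamma$ is non-rectangular and has smaller arity, a contradiction.

\smallskip
\textsc{Step 2.} \emph{If all relations in $\Gamma$ are rectangular, then $\Gamma$ has a Mal'tsev polymorphism.}

For $R(\bx,z)\in\Gamma$, the distinct nonempty fibres in the coordinate $z$ are disjoint. If $D$ is a $p$-transversal of them, then
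\[
\exists z\,R(\bx,z)=\exm pz\,\bigl(R(\bx,z)\wedge D(z)\bigr).
\]
Hence $\Gamma$ is closed under projection.

View a ternary operation as the tuple of its values, and let $\Upsilon$ be the set of ternary polymorphisms of $\Gamma$. For each of the finitely many other ternary operations, choose one constraint from $\Gamma$ that this operation violates and every polymorphism satisfies. The conjunction of these constraints defines $\Upsilon$, so $\Upsilon\in\Gamma$.

Project $\Upsilon$ onto the coordinates $(a,b,b)$ and $(b,b,a)$ with $a\ne b$, and divide the coordinates into these two kinds. (If there are none, all domains are singletons and there is nothing to prove.) On the two kinds, the operations $(x,y,z)\mapsto x$, $y$, $z$ take the values $(a;b)$, $(b;b)$, $(b;a)$, respectively. The projection belongs to $\Gamma$ and is therefore rectangular, so some $m\in\Upsilon$ takes the values $(a;a)$. The constants give $m(a,a,a)=a$, so $m$ is Mal'tsev.

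\smallskip
\textsc{Step 3.} \emph{A non-rectangular binary $R\in\Gamma$ with the fewest pairs is a chipped rectangle.}

Let $(a,c),(b,c),(b,d)\in R$ and $(a,d)\notin R$. Put $A=R(\cdot,c)$ and $A'=R(b,\cdot)$. The relation $R\cap(A\times A')\in\Gamma$ is still non-rectangular, so $R\subseteq A\times A'$.

Call the sets $R(u,\cdot)$, $u\in A$, the rows of $R$. They all contain $c$. Let $N\ne A'$ be a row. Then $R\cap(A\times N)\in\Gamma$ has fewer pairs than $R$ and is therefore rectangular. Its rows all contain $c$, so they all equal $N$. Thus every row of $R$ contains $N$. It follows that all rows other than $A'$ are one and the same set $N$. Such a row exists, namely $R(a,\cdot)$. Take $Z=\{u\in A\mid R(u,\cdot)=N\}$ and $Z'=A'-N$.
\end{proof}

\subsection{3-Element Structures}

We return to the notation of Section~\ref{sec:automorphic}, and let
\[
X=\{(x,y)\in H^2\mid x=2\text{ or }y=2\}.
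\]

\begin{proposition}\label{pro:flip}
Suppose that $\ang\cH_2$ contains neither $\{0,2\}$ nor $\{1,2\}$, and contains $B$ or $X$. Then $g$ is a polymorphism of $\ang\cH_2$, and hence of $\cH$.
\end{proposition}

\begin{proof}
Call $(R,\bt)$ a \emph{counterexample} if $\bt\in R\in\ang\cH_2$ and $R$ is not invariant under $\sigma_{I(\bt)}$. Suppose one exists, and take any one of least arity $n$. A unary counterexample would have $R=\{0,2\}$ or $R=\{1,2\}$, so $n\ge2$. Put $I=I(\bt)\ne\emptyset$ and $\sigma=\sigma_I$. The function
\[
\Delta(\bs)=R(\bs)+R(\sigma\bs)\in\zF_2
\]
is not identically zero.

A \emph{$j$-line} is a set of three tuples that differ only in coordinate $j$. We write $\delta_0,\delta_1,\delta_2$ for the values of $\Delta$ on a $j$-line, indexed by that coordinate. Let $F_j$ be the fibre of $R$ on the $j$-line through $\bt$. It is a 2-subalgebra containing $\bt[j]$.

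\smallskip
\textsc{Claim 1.} \emph{Let $Y\in\ang\cH_2$ be $n$-ary and $\sigma$-invariant. If the $j$-line through $\bt$ contains an odd number of tuples of $R\cap Y$, then $\sum_{\bs\in\ell\cap Y}\Delta(\bs)=0$ for every $j$-line $\ell$.}

The relation $\exm2x_j\,(R\wedge Y)$ contains $\bt$ with its $j$th entry deleted. By minimality it is invariant under the flip of $I-\{j\}$. Since $\sigma$ maps $j$-lines onto $j$-lines, this says that
\[
\sum_{\bs\in\ell}R(\bs)Y(\bs)=\sum_{\bs\in\ell}R(\sigma\bs)Y(\sigma\bs)
\]
in $\zF_2$. As $Y(\sigma\bs)=Y(\bs)$, the claim follows.

\smallskip
\textsc{Claim 2.} \emph{If $j\in I$, then $\delta_2=0$ and $\delta_0=\delta_1$ on every $j$-line.}

The fibre $F_j$ contains $2$, so it is $\{2\}$ or $H$, and has odd size. Claim~1 with $Y=(x_j=2)$ gives $\delta_2=0$. With $Y=H^n$ it gives $\delta_0+\delta_1+\delta_2=0$.

\smallskip
\textsc{Claim 3.} \emph{If $j\notin I$, then $F_j=B$, and $\delta_0=\delta_1=0$ on every $j$-line.}

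Now $\sigma$ does not act on coordinate $j$. For each $c\in F_j$, Claim~1 with $Y=(x_j=c)$ gives $\delta_c=0$. Since $\Delta\ne0$, we have $F_j\ne H$. It remains to exclude $F_j=\{c\}$ with $c\in B$. In that case $Y=H^n$ gives $\delta_0+\delta_1+\delta_2=0$, and we obtain $\delta_2=0$ as follows.
\begin{itemize}
\item If $B\in\ang\cH_2$, take $Y=B(x_j)$. This gives $\delta_0+\delta_1=0$, and so $\delta_2=0$.
\item If $X\in\ang\cH_2$, pick $i\in I$ and take $Y=X(x_i,x_j)$, which holds on the whole $j$-line through $\bt$. This gives $\delta_2=0$ on the $j$-lines with $x_i\ne2$. On those with $x_i=2$, the function $\Delta$ vanishes by Claim~2.
\end{itemize}
Together with $\delta_c=0$, these equations force $\Delta=0$, a contradiction. This proves Claim~3.

\smallskip
Let $\bs$ be the tuple equal to $0$ on $I$ and to $2$ elsewhere. By Claims~2 and~3, $\Delta$ vanishes unless all entries in $I$ lie in $B$ and all other entries are $2$, and $\Delta$ is constant on such tuples. So $\Delta(\bs)=1$.

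The tuples $\bt$, $\bs$ and $\sigma\bs$ are each constant on $I$. If $|I|\ge2$, then identifying two coordinates from $I$ gives a counterexample of smaller arity. Next suppose there are distinct $j,k\notin I$. Since $F_j=B$, we may replace $\bt[j]$ by $\bt[k]$ without leaving $R$ or changing $I$. Identifying $j$ and $k$ then again gives a smaller counterexample. Therefore $n=2$ and, say, $I=\{1\}$.

We now know that $R(2,\cdot)=B$ and that $R$ contains exactly one of $(0,2)$ and $(1,2)$, say $(c,2)$. The symmetric relation
\[
R'(x,y)=R(x,y)\wedge R(y,x)
\]
contains $(2,c)$ and $(c,2)$, but neither $(1-c,2)$ nor $(2,1-c)$. So $(R',(2,c))$ is also a counterexample of least arity, and its fibre $R'(2,\cdot)$ is not $B$. This contradicts Claim~3 for that counterexample.
\end{proof}

\begin{corollary}\label{cor:none}
If a 3-element structure $\cH$ has no 2-element 2-subalgebra, then $\ang\cH_2$ has a Mal'tsev polymorphism or, after renaming the elements, $g$ is a polymorphism of $\cH$.
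\end{corollary}

\begin{proof}
All nonempty 2-subalgebras have odd size, so $H$ is a 2-transversal of them. If there is no Mal'tsev polymorphism, Proposition~\ref{pro:obstruction} gives a chipped rectangle $R\in\ang\cH_2$. Its nonempty fibres have size 1 or 3, so $R(x,y)=(x=u\text{ or }y=v)$ for some $u,v\in H$. The formula $R(x,x)$ defines $\{u,v\}$, whence $u=v$. Name this element $2$. Then $R=X$, and Proposition~\ref{pro:flip} applies.
\end{proof}

\section{Complexity Classification: Conservative Structures}

The two propositions of this section hold for multi-sorted structures of any size.

\begin{proposition}\label{pro:hard}
If $\cH$ has $p$-transversals and $\ang\cH_p$ has no Mal'tsev polymorphism, then $\#_p\CSP(\cH)$ is $\#_pP$-complete.
\end{proposition}

\begin{proof}
By Proposition~\ref{pro:obstruction}, $\ang\cH_p$ contains a chipped rectangle $R=(A\times A')-(Z\times Z')$. Let $D$ be a $p$-transversal of $Z,A-Z$, and let $D'$ be one of $Z',A'-Z'$. Since $A$ and $A'$ are $p$-subalgebras, we may assume $D\subseteq A$ and $D'\subseteq A'$. The numbers
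\[
\alpha=|D\cap Z|,\quad\beta=|D-Z|,\quad\alpha'=|D'\cap Z'|,\quad\beta'=|D'-Z'|
\]
are nonzero modulo $p$.

Given a bipartite graph with sides $U,V$, impose $D(u)$ for $u\in U$, $D'(v)$ for $v\in V$, and $R(u,v)$ for every edge $uv$. An assignment satisfying the unary constraints is a solution exactly when the vertices of $U$ sent into $Z$ and the vertices of $V$ sent into $Z'$ together form an independent set $S$. In $\zF_p$ the number of solutions is therefore
\[
\beta^{|U|}(\beta')^{|V|}\sum_{S}(\alpha/\beta)^{|S\cap U|}(\alpha'/\beta')^{|S\cap V|}.
\]
Hardness follows from Theorem~\ref{the:bis} and Lemma~\ref{lem:closure}.
\end{proof}

Lemma~\ref{lem:transversals}(2) now gives the following.

\begin{corollary}\label{cor:large}
Let $\cH$ be a structure with constants whose domains have at most $p$ elements. If $\ang\cH_p$ has no Mal'tsev polymorphism, then $\#_p\CSP(\cH)$ is $\#_pP$-complete.
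\end{corollary}

The next result is due to Kazeminia and Bulatov \cite{KB25}, as is the plan of discarding even fibres one variable at a time. Their algorithm recomputes a compact representation of the solution set. We only add unary constraints to the instance.

\begin{proposition}\label{pro:parity}
If $\ang\cH_2$ has a Mal'tsev polymorphism $m$, then $\#_2\CSP(\cH)$ is solvable in polynomial time.
\end{proposition}

\begin{proof}
Let $\cH^+$ be the expansion of $\cH$ by all unary relations preserved by $m$. By Theorem~\ref{the:decision}, $\CSP(\cH^+)$ is decidable in polynomial time.

Let $\cP$ be an instance with variables $x_1,\dots,x_n$ and solution set $R_n$. Define $R_{k-1}=\exm2x_k\,R_k$ for $k=n,\dots,1$. These relations lie in $\ang\cH_2$ and their sizes have the same parity. So we have to decide whether the nullary relation $R_0$ is true. We construct instances $\cP_n=\cP,\cP_{n-1},\dots,\cP_0$ of $\CSP(\cH^+)$ such that $R_k$ is the projection of the solution set of $\cP_k$ onto $x_1,\dots,x_k$. The number of solutions of $\cP$ is then odd exactly when $\cP_0$ is satisfiable.

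Suppose $\cP_k$ has been built. The fibres of $R_k$ in the coordinate $x_k$ are equal or disjoint, because $m$ preserves $R_k$. Let $D_k$ be the union of those of odd size. Then
\[
R_{k-1}=\exists x_k\,\bigl(R_k\wedge D_k(x_k)\bigr).
\]
Moreover, $D_k$ is the projection of $R_k\wedge R_{k-1}$ onto $x_k$, so $m$ preserves it. We may therefore take $\cP_{k-1}$ to be $\cP_k$ with the constraint $D_k(x_k)$ added.

It remains to test whether an element $c$ belongs to $D_k$. If $\cP_k$ has no solution with $x_k=c$, it does not. Otherwise, fix $x_1,\dots,x_{k-1}$ one at a time to find a tuple $(\ba,c)\in R_k$. Then list the fibre $R_k(\ba,\cdot)$ by trying every value of $x_k$. This is the only fibre containing $c$, so $c\in D_k$ exactly when its size is odd. Altogether we make $O(n^2)$ calls to the decision algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:conservative}]
Combine Lemma~\ref{lem:transversals}(1) with Propositions~\ref{pro:hard} and~\ref{pro:parity}.
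\end{proof}

\section{Complexity Classification: 3-Element Structures}

Again let $H=\{0,1,2\}$ and $B=\{0,1\}$. The structure $\cH^{[2]}$ has constants and its domains have at most two elements, so it is 2-conservative. We need one more fact about it.

\begin{lemma}\label{lem:easy}
If $g$ is a polymorphism of $\cH$ and $B$ is not a 2-subalgebra of $\cH$, then $\ang{\cH^{[2]}}_2$ has a Mal'tsev polymorphism.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:transversals}(1) and Proposition~\ref{pro:obstruction}, some formula $\exm2\bz\,\Phi(x,y,\bz)$ over $\cH^{[2]}$ defines a chipped rectangle $Q$. Necessarily $Q\subseteq B^2$ and $|Q|=3$, so $\Phi$ has an odd number of solutions.

Turn $\Phi$ into a conjunction $\Phi'$ over $\cH$ as follows. Replace each relation by the one it was restricted from, constrain the variables with domain $\{2\}$ to equal $2$, and let the variables with domain $B$ range over $H$. The solutions of $\Phi$ are the solutions of $\Phi'$ in which the latter variables stay in $B$.

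Suppose a solution $\bt$ of $\Phi'$ gives one of these variables the value $2$. The flip $\sigma_{I(\bt)}$ preserves the solutions of $\Phi'$ and the sets $B$ and $\{2\}$. So it is an involution without fixed points on the solutions of $\Phi$, which is impossible as their number is odd. Hence $\Phi$ and $\Phi'$ have the same solutions, and $Q\in\ang\cH_2$. But $B$ is a fibre of $Q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:three}]
(1) We have $p=2$, and we may assume that the element used to define $\cH^f$ is $a=2$. By Lemma~\ref{lem:subalgebras}, neither $\{0,2\}$ nor $\{1,2\}$ is a 2-subalgebra.

\smallskip
\textsc{Case 1.} $B$ is a 2-subalgebra, so $\cH^f=\cH^{[2]}$.

By Propositions~\ref{pro:flip} and~\ref{pro:reduction}, $\#_2\CSP(\cH)$ reduces to $\#_2\CSP(\cH^f)$. The domains and relations of $\cH^f$ belong to $\ang\cH_2$, so Lemma~\ref{lem:closure} gives the converse reduction. Apply Theorem~\ref{the:conservative} to $\cH^f$.

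\smallskip
\textsc{Case 2.} $B$ is not a 2-subalgebra.

Here $\cH^f$ has one element, so $\ang{\cH^f}_2$ has a Mal'tsev polymorphism and we must give an algorithm. If $\ang\cH_2$ has a Mal'tsev polymorphism, use Proposition~\ref{pro:parity}. Otherwise, since $\cH$ has no 2-element 2-subalgebra at all, Corollary~\ref{cor:none} lets us rename the elements so that $g$ is a polymorphism. By Proposition~\ref{pro:reduction} the problem reduces to $\#_2\CSP(\cH^{[2]})$, which is solvable in polynomial time by Lemma~\ref{lem:easy} and Proposition~\ref{pro:parity}.

\medskip
(2) The algorithm is Proposition~\ref{pro:parity}. Suppose $\ang\cH_p$ has no Mal'tsev polymorphism. If $p\ge3$, apply Corollary~\ref{cor:large}. Let $p=2$. As $\cH$ has no 2-automorphic polynomial, $g$ is not a polymorphism under any naming of the elements. So the number of 2-element 2-subalgebras is not zero, by Corollary~\ref{cor:none}, and not one, by Proposition~\ref{pro:flip}. Lemma~\ref{lem:transversals}(3) and Proposition~\ref{pro:hard} complete the proof.
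\end{proof}

\end{document}
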